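# Multi-objective Ranking and Selection: A Zero–One Law for Attaining the Optimal Rate on Large Random Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider spending a fixed simulation budget to decide which of $r$ systems are Pareto optimal. Under a normal model, the optimal allocation makes the misclassification probability decay at a rate $z^*$, but it depends on the unknown means. With one objective, no implementable procedure attains $z^*$ on all problems. We show that conflict between objectives removes this obstacle on large random problems. Suppose the mean vectors are drawn independently from a bounded density with compact support. Suppose also that the density is bounded below just behind part of the Pareto front, and that no objective is constant on a part of the front with positive area. Then, with probability close to one, an explicit sequential procedure attains any prescribed fraction of $z^*$ below one. The bound holds at every budget, with a prefactor independent of $r$. The outputs need only bounded fourth moments and nondegenerate covariances, which may be unknown. Converses for standard normal noise give a zero–one law for densities bounded above and below on a convex body whose front has positive area. The largest fraction of $z^*$ that a consistent procedure can guarantee with probability tending to one is zero if some objective is minimized on a facet, and one otherwise.

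**Key words:** multi-objective, ranking and selection, fixed budget, large deviations

## 1 Introduction

We consider fixed-budget *multi-objective ranking and selection* (MORS). A decision-maker divides $n$ simulation replications among $r$ systems, each with $d$ objectives, and then reports the systems believed to be non-dominated. A *misclassification* (MC) event occurs if the reported set is not the Pareto set.

Applegate et al. [2018] derive the exact decay rate of $\mathbb P\{\mathrm{MC}\}$ under a fixed allocation and maximize it over allocations. We call the maximum $z^*$. Their SCORE framework approximates the maximizing allocation, and their sequential algorithm estimates it from the data. However, the rate calculation assumes that the allocation is chosen in advance by someone who knows the means. It leaves open whether *any* procedure that must learn the means can attain $z^*$.

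For one objective, the known answers are mostly negative (see Table 1 and §2), and one might expect additional objectives to make matters worse. We show that on large random problems they can do the opposite.

Table 1: Key results on the rates of implementable fixed-budget procedures.

| Paper | $d$ | Problems | Conclusion |
|---|---|---|---|
| Kaufmann et al. [2016] | $1$ | Two normal systems, known variances | $z^*$ is attained |
| Goldberger [2026] | $1$ | Worst case, $r\ge3$ | Rate at most $z^*/(1+\frac18\log r)$ |
| Li and Wan [2026] | $1$ | Normal, unknown variances | Consistent procedures that track the optimal allocation have rate zero |
| Kone et al. [2024] | $\ge1$ | Sub-Gaussian | Within a factor $O(\log r)$ of a gap-based rate |
| This paper | $\ge2$ | Large random, Assumptions 1–4 | $(1-o(1))z^*$ is attained |

### 1.1 Commentary on the Results

We draw the $r$ mean vectors independently from a bounded density on the unit cube. Up to scaling and an imposed minimum separation, this model includes the "variable Pareto" test problems of Applegate et al. [2018], whose means are uniform in a ball. The *front* is the weakly Pareto optimal part of the support.

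1. (Attaining the optimal rate.) Suppose that $d\ge2$, that the density is bounded below just behind part of the front, and that no objective is constant on a part of the front with positive area. For large $r$, on problems of total probability at least $1-\varepsilon$, our procedure satisfies
$$\mathbb P\{\mathrm{MC}\}\le C\exp\{-(1-10\varepsilon)\,nz^*\}\quad\text{for all }n,$$
where $C$ does not depend on $r$ or $n$ (Theorem 1).

2. (No distributional model.) This bound requires only bounded fourth moments and nondegenerate covariances. The procedure estimates no rate functions, and the objectives may be dependent.

3. (The constant one is best possible.) With standard normal noise, no consistent procedure guarantees a larger multiple of $z^*$ with probability tending to one, even if it knows the density (Theorem 2).

4. (A zero–one law.) If an objective is minimized on a flat face that carries positive density, then no positive multiple can be guaranteed (Theorem 3). For densities bounded above and below on a convex body whose front has positive area, these are the only two cases (Theorem 4). Thus the answer is one for a ball in $d\ge2$ dimensions, and zero for an interval or a cube.

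The reason is geometric. Almost all of the difficulty lies in a few comparisons with margins of order $1/r$. With one objective, these comparisons all involve the same few leading systems, so one misjudged system changes the difficulty of the others. When the objectives conflict, the hard comparisons are scattered along the front and form disjoint pairs. A small part of the budget finds the pairs, and the rest resolves them with almost no loss in rate.

### 1.2 Organization

We discuss related work in §2 and state the problem in §3. In §4 we bound $z^*$ in terms of close comparisons, which we count in §5. The algorithm and its guarantee appear in §6. The converses and the zero–one law appear in §7.

### 1.3 Notation and Convention

Vectors are bold. We write $\mathbf x\leqq\mathbf y$ and $\mathbf x<\mathbf y$ when the inequality holds in every coordinate. For a scalar $t$, the vector $\mathbf x+t$ has coordinates $x_k+t$. Distances are in the maximum norm unless marked otherwise, and *area* means $(d-1)$-dimensional measure. We use $\mathbb P$ for probability over simulation output and $\mathbb Q$ for probability over the random problem. Positive constants $c,C$ may change from line to line and never depend on $r$ or $n$.

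We use Bernstein's inequality in the following form. If $S$ has variance $V$ and is a sum of independent centered terms bounded in absolute value by $b$, then $\mathbb P\{|S|\ge x\}\le2\exp\{-x^2/(2V+2bx/3)\}$.

## 2 Related R&S Literature

### 2.1 Optimal Allocations and Their Implementation

Glynn and Juneja [2004] introduce rate-optimal allocations. Pasupathy et al. [2015], Feldman and Hunter [2018], and Applegate et al. [2018] develop the SCORE approximations for constrained, bi-objective, and multi-objective problems. Wu and Zhou [2018] and Li and Wan [2026] show that converging to a good allocation need not give even exponential decay. Glynn and Juneja [2015] describe further obstacles caused by estimating rate functions.

Carpentier and Locatelli [2016], Degenne [2023], and Goldberger [2026] prove that every single-objective procedure loses a factor of order $\log r$ on some problem. Our Theorem 3 adapts their construction, including the geometric spacing used by Goldberger [2026], and embeds it in a random multi-objective problem with non-vanishing probability.

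### 2.2 Other Work on MORS and Sources of Our Methods

Auer et al. [2016] identify Pareto sets with fixed confidence, and Crepon et al. [2024] attain the optimal asymptotic sample size in that setting. Kone et al. [2024] give the fixed-budget guarantee closest to ours. It covers all sub-Gaussian problems, but its exponent carries a factor $1/(144\log r)$. To our knowledge, no implementable fixed-budget MORS procedure has been shown to attain $z^*$ on a class of large problems.

Our margins and screening step follow Auer et al. [2016]. Kone et al. [2024] use problems made of isolated pairs for a lower bound. Our rule for resolving pairs modifies the thresholding index of Locatelli et al. [2016] by using the standard deviation of a Brownian bridge. Clipping heavy-tailed output is a standard device [Bubeck et al., 2013].

## 3 Problem Setting and Formulation

### 3.1 Problem Statement

System $s\in\mathcal S:=\{1,\dots,r\}$ produces i.i.d. copies of a random vector $\boldsymbol G(s)$ with mean $\mathbf g(s)\in[0,1]^d$, covariance matrix $\Sigma(s)$, and variances $\sigma_k^2(s)$. Systems are simulated independently, and no two have the same mean on any objective. All objectives are minimized. Let $\mathcal P(\mathbf x)$ be the Pareto set of a configuration $\mathbf x=(\mathbf x_s)_{s\in\mathcal S}$, and let $\mathcal P:=\mathcal P(\mathbf g)$.

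With $I_s(\mathbf y):=\frac12(\mathbf y-\mathbf g(s))^\intercal\Sigma(s)^{-1}(\mathbf y-\mathbf g(s))$, define
$$z^*:=\max_{\boldsymbol\alpha}\ \inf_{\mathbf x:\,\mathcal P(\mathbf x)\ne\mathcal P}\ \sum_{s\in\mathcal S}\alpha_sI_s(\mathbf x_s),$$
where $\boldsymbol\alpha$ ranges over probability vectors. This is the optimal value of Problem $Q$ in Applegate et al. [2018], computed from the true means and covariances.

For each budget $n$, a *procedure* chooses at most $n$ replications sequentially and returns a set $\hat{\mathcal P}$. Let $\mathrm{MC}:=\{\hat{\mathcal P}\neq\mathcal P\}$. The *rate* of the procedure is
$$z:=\liminf_{n\to\infty}-\tfrac1n\log\mathbb P\{\mathrm{MC}\}.$$
We ask how large $z/z^*$ can be made without knowledge of the means.

### 3.2 Assumptions

**Assumption 1.** *There is $\kappa\ge1$ such that $\mathbb E[G_k(s)^4]\le\kappa$ and $\sigma_k^2(s)\ge1/\kappa$ for all $s$ and $k$. Each $\Sigma(s)$ is nonsingular.*

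Subject to this assumption, the output distributions may depend on the means in any way.

**Assumption 2.** *The vectors $\mathbf g(1),\dots,\mathbf g(r)$ are i.i.d. with a fixed density $f\le\bar f<\infty$ on $[0,1]^d$.*

Let $\mathcal K$ be the support of this distribution. The *front* is the compact set
$$\mathcal W:=\{\mathbf x\in\mathcal K:\text{ no }\mathbf y\in\mathcal K\text{ satisfies }\mathbf y<\mathbf x\}.$$

**Assumption 3.** *There are a compact set $\mathcal W_0\subseteq\mathcal W$ and constants $h_0,c_0>0$ such that $\mathcal T:=\{\mathbf w+u:\mathbf w\in\mathcal W_0,\ 0\le u\le h_0\}$ has positive volume and $f\ge c_0$ on $\mathcal T$.*

**Assumption 4.** *We have $d\ge2$, and $\mathcal W\cap\{x_k=a\}$ has area zero for every objective $k$ and every $a\in\mathbb R$.*

Assumption 4 expresses conflict between the objectives. Neither Assumption 3 nor Assumption 4 requires convexity, and the uniform density on a ball in $d\ge2$ dimensions satisfies both.

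## 4 Bounding the Optimal Rate through Ties

Define the *margin* of an ordered pair and the *gap* of a system by
$$m(i,j):=\min_k\,\bigl(g_k(j)-g_k(i)\bigr),\qquad\Delta_j:=\max_{i\ne j}m(i,j).$$
Then $i$ dominates $j$ exactly when $m(i,j)>0$, and $j\in\mathcal P$ exactly when $\Delta_j<0$. Margins satisfy $m(j,j)=0$ and
$$m(s,j)\ge m(s,i)+m(i,j).\tag{1}$$

The *level* of a pair $(i,j)$ with $i\ne j$ is $\max\{|m(i,j)|,\Delta_j\}$. A *$t$-tie* is a pair whose level is at most $t$. For a $t$-tie we have $|\Delta_j|\le t$ and, by (1), $\Delta_i\le2t$. Let $\mathcal V(t)$ be the set of systems that belong to a $t$-tie.

We call a problem *$t$-separated* if no system belongs to two $t$-ties and each $t$-tie $(i,j)$ has exactly one objective $k$ with $|g_k(j)-g_k(i)|\le t$. We call $k$ the *tied objective*. It attains the margin $m(i,j)$.

**Lemma 1.** *Under Assumption 1, suppose the problem is $2\kappa\tau$-separated and has a $\tau$-tie. For each $\tau$-tie $e=(i,j)$ with tied objective $k$, let*
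$$H_e:=2\bigl(\sigma_k(i)+\sigma_k(j)\bigr)^2/m(i,j)^2,$$
*and let $H:=\sum_eH_e$. Then $z^*\le1/H$.*

*Proof.* Fix a $\tau$-tie $e=(i,j)$ and write $m=m(i,j)$. By separation, $i$ is better than $j$ by more than $2\kappa\tau$ on every objective other than $k$. Also $m(s,j)<-2\kappa\tau$ for every $s\ne i,j$, since otherwise $(s,j)$ would be a second $2\kappa\tau$-tie.

Let $\mathbf e_k$ be the $k$th unit vector. For $\lambda\in(1,2)$, shift $\mathbf g(i)$ and $\mathbf g(j)$, respectively, by
$$\frac{\lambda m\,\Sigma(i)\mathbf e_k}{\sigma_k(i)(\sigma_k(i)+\sigma_k(j))}\qquad\text{and}\qquad-\frac{\lambda m\,\Sigma(j)\mathbf e_k}{\sigma_k(j)(\sigma_k(i)+\sigma_k(j))}.$$
The difference on objective $k$ becomes $(1-\lambda)m$. All standard deviations lie in $[\kappa^{-1/2},\kappa^{1/4}]$, so no coordinate moves by more than $\kappa\tau$. Hence the Pareto status of $j$ changes.

Both shifted points have rate function value $\lambda^2/H_e$. Letting $\lambda\downarrow1$ shows that the rate of any $\boldsymbol\alpha$ is at most $\min_e(\alpha_i+\alpha_j)/H_e$. Since the ties are disjoint, this is at most $1/H$. □

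The converses require a bound in the other direction. Let $t_s$ be the smallest level of a pair containing $s$, and let $\Gamma:=\sum_st_s^{-2}$.

**Lemma 2.** *If every $\Sigma(s)$ is the identity, then $z^*\ge1/(8\Gamma)$.*

*Proof.* Suppose each $\mathbf x_s$ is at distance less than $t_s/2$ from $\mathbf g(s)$. If $j\notin\mathcal P$ and $m(i,j)=\Delta_j$, then $t_i,t_j\le m(i,j)$, so $i$ still dominates $j$. If $j\in\mathcal P$, then $t_i,t_j\le|m(i,j)|$ for every $i\ne j$, so $j$ remains non-dominated. Thus $\mathcal P(\mathbf x)\ne\mathcal P$ forces $I_s(\mathbf x_s)\ge t_s^2/8$ for some $s$. Take $\alpha_s=t_s^{-2}/\Gamma$. □

## 5 Ties in a Large Random Problem

We show that ties are few, that the closest ones have level of order $1/r$, and that these are separated. Throughout, $r\ge5$ and $\gamma:=1/(2d)$.

**Lemma 3.** *Under Assumption 2, for any $d\ge1$:*

*(a) The expected number of systems with $|\Delta_j|\le t$ is at most $Crt$.*

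*(b) For $t\ge1/r$, the expected number of $t$-ties is at most $C(rt)^2$, and $\mathbb E|\mathcal V(t)|\le C(rt)^{2-1/d}$.*

*(c) For $A\ge1$, with probability at least $1-C/A$,*
$$\min_j|\Delta_j|\ge\frac1{Ar}\qquad\text{and}\qquad|\mathcal V(t)|\le A(rt)^{2-\gamma}\ \text{ for all }t\ge1/r.\tag{2}$$
*Moreover, $\Gamma/r^2$ is bounded in probability.*

*Proof.* Let $F(\mathbf x):=\mathbb Q\{\mathbf g(1)\leqq\mathbf x\}$ and $\phi(\mathbf x):=e^{-rF(\mathbf x)/4}$. Given $\mathbf g(j)=\mathbf x$, we have $|m(i,j)|\le t$ exactly when $\mathbf g(i)$ lies in
$$\mathcal R(\mathbf x):=\{\mathbf y\leqq\mathbf x+t\}\setminus\{\mathbf y<\mathbf x-t\}.$$
This region is covered by the $d$ slabs $\{|y_k-x_k|\le t\}$. Its probability is $D(\mathbf x):=F(\mathbf x+t)-F(\mathbf x-t)\le2d\bar ft$.

Since $\min\{1,u\}\le5(1-e^{-u/4})$ for $u\ge0$,
$$r\int f(\mathbf x)\phi(\mathbf x-t)\min\{1,rD(\mathbf x)\}\,d\mathbf x\le5r\bar f\int_{[0,1]^d}\bigl(\phi(\mathbf x-t)-\phi(\mathbf x+t)\bigr)d\mathbf x\le10d\bar f\,rt.\tag{3}$$
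The last step compares the integrals of $\phi\in[0,1]$ over two translates of the cube. The part of one translate outside the other has volume at most $2dt$.

The event $\Delta_j\le t$ requires that no system lie in $\{\mathbf y<\mathbf x-t\}$. Hence, given $\mathbf x$, the probability that $|\Delta_j|\le t$ is at most $\phi(\mathbf x-t)\min\{1,rD(\mathbf x)\}$. Likewise, the expected number of $t$-ties $(\cdot,j)$ is at most $\phi(\mathbf x-t)\,rD(\mathbf x)$. Now (3) gives (a) and the first part of (b).

Every member of $\mathcal V(t)$ either has a gap in $[-2t,2t]$ or is the first member of a $t$-tie $(i,j)$ with $\Delta_i<-2t$. Part (a) counts the first kind. For the second kind, condition on $\mathbf g(j)=\mathbf x$ and $\mathbf g(i)=\mathbf y\in\mathcal R(\mathbf x)$. The other $r-2$ systems must avoid the orthants below $\mathbf x-t$ and $\mathbf y+2t$, which has probability at most $\phi(\mathbf x-t)\phi(\mathbf y+2t)$. By (3), it suffices to prove
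$$r\int_{\mathcal R(\mathbf x)}f(\mathbf y)\phi(\mathbf y+2t)\,d\mathbf y\le C(rt)^{1-1/d}\min\{1,rD(\mathbf x)\}.$$
The left side is at most $rD(\mathbf x)$, so we need only bound the contribution of each slab by $C(rt)^{1-1/d}$.

If $d=1$, the contribution is at most $rDe^{-rD/4}\le4$. If $d\ge2$, let $\nu:=\lceil(rt)^{1/(d-1)}\rceil$, and cut the slab into $\nu^{d-1}$ cells by a regular grid in the other coordinates. Each cell has probability at most $2\bar f/r$, and the cells form at most $(d-1)\nu^{d-2}$ diagonal chains.

Let $\mu_1,\mu_2,\dots$ be the cell probabilities along one chain, listed from its lowest cell. For $\mathbf y$ in cell $l$ we have $F(\mathbf y+2t)\ge\mu_1+\dots+\mu_{l-1}$. Thus the chain contributes at most
$$\sum_lr\mu_le^{-r(\mu_1+\dots+\mu_{l-1})/4}\le e^{\bar f/2}\int_0^\infty e^{-u/4}du.$$
Since $\nu^{d-2}\le C(rt)^{1-1/d}$, part (b) follows.

For (2), apply Markov's inequality to (a) at $t=1/(Ar)$ and to (b) at each $t=2^\ell/r$, $\ell\ge0$. The failure probabilities sum to at most $(C/A)\sum_\ell2^{-\gamma\ell}$, and monotonicity of $\mathcal V$ covers the remaining $t$. Finally, every $t_s$ is at least $\min_j|\Delta_j|$. So (2) gives
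$$\Gamma\le A^2r^2|\mathcal V(1/r)|+\sum_{\ell\ge0}4^{-\ell}r^2|\mathcal V(2^{\ell+1}/r)|\le CA^3r^2.\qquad□$$

**Lemma 4.** *Under Assumptions 2 and 3, there is $c_1>0$ such that, for every $A>0$,*
$$\liminf_{r\to\infty}\mathbb Q\{0<\Delta_j\le A/r\text{ for some }j\}\ge\frac{c_1A}{1+c_1A}.$$

*Proof.* Let $t:=A/r$ and $v:=\operatorname{vol}(\mathcal T)/h_0$, and define
$$X:=\sum_j\mathbb I\{\mathbf g(j)\in\mathcal T,\ 0<\Delta_j\le t\}/f(\mathbf g(j)).$$
Given a set of other systems, the gap of a system placed at $\mathbf x$ satisfies $\Delta(\mathbf x+u)=\Delta(\mathbf x)+u$. Each diagonal line meets $\mathcal W$ at most once. Hence the layer $\{\mathbf x\in\mathcal T:0<\Delta(\mathbf x)\le t\}$ has volume at most $vt$.

With probability tending to one, every point of $\mathcal K$ is within $h_0/2$ of one of the other systems. Then $-h_0/2\le\Delta(\mathbf w)\le0$ on $\mathcal W_0$, and the volume equals $vt$ once $t\le h_0/2$. Therefore $\mathbb E[X]\to vA$.

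If $j$ and $j'$ both contribute to $X$, then both are dominated. By (1), neither attains the maximum that defines the other's gap. Both therefore lie in the layer determined by the remaining $r-2$ systems. This gives $\mathbb E[X^2]\le(vA)^2+vA/c_0$. The claim follows from $\mathbb Q\{X>0\}\ge\mathbb E[X]^2/\mathbb E[X^2]$, with $c_1=c_0v$. □

**Lemma 5.** *Under Assumptions 2 and 4, for each fixed $L\ge1$, the problem is $(L/r)$-separated with probability tending to one.*

*Proof.* Let $t:=L/r$, and let $\mathcal W^h$ be the set of points of $\mathcal K$ at distance less than $h$ from $\mathcal W$. Let $\omega(h)$ be the supremum, over $k$ and $a$, of the area of $\mathcal W^h\cap\{x_k=a\}$.

We first show that $\omega(h)\to0$ as $h\to0$. Suppose $h_l\to0$ and $a_l\to a$. By compactness, the slices $\mathcal W^{h_l}\cap\{x_k=a_l\}$, viewed in $\mathbb R^{d-1}$, eventually lie in any open set containing the slice $\mathcal W\cap\{x_k=a\}$. By Assumption 4, that open set can have arbitrarily small area.

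Fix $h$. The continuous function $\mathbf x\mapsto\max_{\mathbf y\in\mathcal K}\min_k(x_k-y_k)$ is at least some $2\delta>0$ on the compact set $\mathcal K\setminus\mathcal W^h$. With probability tending to one, every point of $\mathcal K$ is within $\delta$ of a system. Then, for large $r$, systems outside $\mathcal W^h$ have gap at least $\delta>2t$. All members of $t$-ties therefore lie in $\mathcal W^h$.

On this event, separation can fail in only two ways.

- Two systems in $\mathcal W^h$ are within $t$ on two objectives. Since $d\ge2$, this includes the case in which $(i,j)$ and $(j,i)$ are both ties. The expected number of such pairs is at most $Cr^2t^2\omega(h)$.
- There is a $t$-tie and a third system $s$ in $\mathcal W^h$ that is within $t$ of one of its members on some objective. The pair remains a $t$-tie when $s$ is deleted. Conditioning on all systems except $s$ and using Lemma 3(b), the expected number of such triples is at most $r\cdot CL^2\cdot4d\bar ft\,\omega(h)$.

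The limiting failure probability is thus at most $CL^3\omega(h)$. Let $h\to0$. □

## 6 A Sequential Algorithm That Attains the Optimal Rate

Every step of Algorithm 1 uses fresh replications, and sample sizes are rounded down. If a required statistic is undefined, the algorithm returns an arbitrary set.

**Algorithm 1: Screening and resolving ties**

*Input:* a budget $n$ and tuning constants $\varepsilon\in(0,1/10)$ and $M\ge1$. Set $\tau:=M/r$ and $t_\ell:=2^\ell\tau$. Let $\bar\ell\ge0$ be the least integer with $2t_{\bar\ell}\ge1$. Clip every output coordinate to $[-\sqrt r,\sqrt r]$.

1. **Screen.** Mark every ordered pair of distinct systems as *open*. For $\ell=\bar\ell,\dots,0$:
   - Divide $\varepsilon n/(2(\ell+1)^2)$ replications equally among the members of open pairs.
   - Compute the margin $\hat m(i,j)$ of each open pair from the sample means.
   - If $\hat m(i,j)<-t_\ell/2$, close $(i,j)$.
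   - If $\hat m(i,j)>t_\ell/2$, *reject* $j$ and close all pairs $(\cdot,j)$.

2. **Check.** If no pair is open, go to Step 5. If the open pairs are not disjoint, divide the remaining budget equally among their members, reject $j$ whenever an open pair has $\hat m(i,j)>0$, and go to Step 5.

3. **Prepare.** Let $q$ be the number of open pairs. For each open pair $e=(i,j)$, let $k$ attain $\hat m(i,j)$ in the last round. Compute sample standard deviations $\hat\sigma_i,\hat\sigma_j$ on objective $k$ from $\varepsilon n/(2q)$ replications each. Set $B:=\lceil(q+1)/\varepsilon\rceil$ and $N:=(1-2\varepsilon)n/B$. A *batch* for $e$ divides $N$ replications between $i$ and $j$ in the ratio $\hat\sigma_i:\hat\sigma_j$ and returns
$$Y:=\bigl(\overline G_k(j)-\overline G_k(i)\bigr)/(\hat\sigma_i+\hat\sigma_j).$$

4. **Resolve.** After $b$ batches, pair $e$ has index
$$Z_e(b):=\frac{Y_{e1}+\dots+Y_{eb}}{\sqrt{b(B-b)}}.$$
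Its *record* is the largest $|Z_e(b)|$ so far, initially zero. Run $B-1$ batches, giving each to a pair with the smallest current record. The *verdict* on $e=(i,j)$ is the sign of the index that set its final record, or any sign if that record is zero. Reject $j$ if the verdict is positive.

5. **Return** the systems that were not rejected.

### 6.1 Screening

Call round $\ell$ *accurate* if each of its sample means is within $t_\ell/4$ of the true mean.

**Lemma 6.** *Suppose rounds $\bar\ell,\dots,\ell$ are accurate. After round $\ell$, every rejected system is dominated, and every open pair is a $t_\ell$-tie. If $j$ has not been rejected, then every pair $(i,j)$ with $m(i,j)>0$ is open.*

*Proof.* In an accurate round with threshold $t/2$, we have $|\hat m-m|\le t/2$. So a rejection requires $m>0$, and closing a pair without rejecting its second member requires $m<0$. This proves the first and last claims.

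A pair $(i,j)$ that is open after round $\ell$ has $|\hat m|\le t_\ell/2$, and hence $|m|\le t_\ell$. The pair formed with $j$ by each of its dominators is also open, so $\Delta_j\le t_\ell$. □

### 6.2 Resolving the Ties

The next lemma is deterministic. It says that a wrong verdict requires a large total squared error, however the errors have influenced the allocation.

**Lemma 7.** *Run Step 4 on any real numbers $Y_{eb}$, and let $\beta_1,\dots,\beta_q$ be nonzero. If some verdict differs from the sign of the corresponding $\beta_e$, then*
$$\frac1B\sum_{e=1}^q\sum_{b=1}^B(Y_{eb}-\beta_e)^2\ \ge\ \frac{(1-\varepsilon)^2}{\sum_e\beta_e^{-2}}.$$

*Proof.* Let $R$ be the smallest final record. Let $b_e$ be the number of batches that $e$ had received before its last one, with $b_e=0$ if it received none. Put $a_e:=b_e/B$. Then $\sum_ea_e\ge(B-1-q)/B\ge1-\varepsilon$. The smallest record never decreases, so $|Z_e(b)|\le R$ for $1\le b\le b_e$.

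Fix $e$ with $b_e\ge1$ and drop the subscript. Let $\bar y$ be the average of its first $b_e$ values, and set
$$Q:=\frac1B\sum_{b\le b_e}Y_b^2,\qquad E:=\frac1B\sum_{b\le b_e}(Y_b-\beta)^2.$$
Expanding the square gives
$$E-a^2\beta^2=Q-2a\beta\bar y+a(1-a)\beta^2.\tag{4}$$
Minimize the right side over $\beta$, and use $Z(b_e)^2=a\bar y^2/(1-a)\le R^2$. This gives
$$E-a^2\beta^2\ \ge\ (Q-a\bar y^2)-aR^2\ \ge\ -aR^2.\tag{5}$$
The final bound is trivial when $b_e=0$.

We claim that a pair with a wrong verdict satisfies the stronger bound
$$E-a^2\beta^2\ge(1-a)R^2.\tag{6}$$
If $R=0$, this is (5). Otherwise, assume by symmetry that $\beta>0$. The record was set at some batch $b'$ with $Z(b')\le-R$. Write $a':=b'/B$, and let $y'<0$ be the average of the first $b'$ values. Then $a'y'^2\ge(1-a')R^2$.

If $b'$ was the pair's last batch, redefine $b_e:=b'$ for this pair. Then $\bar y=y'<0$, and $\sum_ea_e$ remains in $[1-\varepsilon,1]$. In every case $a'\le a$.

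If $\bar y\le0$, then (4) is at least $Q\ge a'y'^2\ge(1-a)R^2$, which is (6). If $\bar y>0$, then $a'<a$ and (5) applies. Splitting the values after batch $b'$ and keeping only the between-group sum of squares gives
$$Q-a\bar y^2\ \ge\ \frac{a'(y'-\bar y)^2}{1-a'/a}\ \ge\ \frac{(1-a')R^2}{1-a'/a}\ \ge\ R^2.$$
So (6) follows from the first inequality in (5).

Add (6) for one wrong pair to (5) for all other pairs. By the Cauchy–Schwarz inequality,
$$\sum_eE_e\ \ge\ \sum_ea_e^2\beta_e^2+\Bigl(1-\sum_ea_e\Bigr)R^2\ \ge\ \frac{(\sum_ea_e)^2}{\sum_e\beta_e^{-2}}.\qquad□$$

### 6.3 The Misclassification Probability

**Theorem 1.** *Suppose Assumptions 1–4 hold, and fix $\varepsilon\in(0,1/10)$. There is $M_0$ such that for every $M\ge M_0$ there are constants $C$ and $r_0$ with the following property. For $r\ge r_0$, with $\mathbb Q$-probability at least $1-\varepsilon$, Algorithm 1 satisfies*
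$$\mathbb P\{\mathrm{MC}\}\le C\exp\{-(1-10\varepsilon)\,nz^*\}\qquad\text{for all }n.$$
*Here $M_0$ depends only on $(f,\kappa,\varepsilon)$, and $C$ and $r_0$ depend only on $(f,\kappa,\varepsilon,M)$.*

*Proof.* By Lemmas 3 and 4, choose $A\ge1$ such that, for large $r$, both (2) and $\min_j|\Delta_j|\le A/r$ hold with probability at least $1-\varepsilon/2$. Let $M\ge A$. By Lemma 5, the problem is $2\kappa\tau$-separated with probability at least $1-\varepsilon/2$ for large $r$. Fix any problem with these three properties.

It has a $\tau$-tie with $|m|\le A/r$, so Lemma 1 gives
$$z^*\le1/H,\qquad H\ge8r^2/(\kappa A^2).\tag{7}$$
It suffices to prove the bound with $1/H$ in place of $z^*$. By taking $C\ge3$, we may assume $n\ge H$. All sample sizes used below then tend to infinity with $r$, and rounding changes them by a factor $1-o(1)$. Clipping changes each mean by at most $\kappa r^{-3/2}$ and each second moment by at most $\kappa/r$. It does not increase any variance.

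*Screening.* Suppose the rounds before round $\ell$ are accurate. By Lemma 6, the systems simulated in round $\ell$ belong to $\mathcal V(2t_\ell)$. This also holds in the first round, because $\mathcal V(1)=\mathcal S$.

Put $y:=rt_\ell=2^\ell M$ and $v:=|\mathcal V(2t_\ell)|$. Then $v\le\min\{r,4Ay^{2-\gamma}\}$, so
$$v(1+\sqrt r\,t_\ell)\le v+y\sqrt v\le6Ay^{2-\gamma/2}.$$
For large $r$, the clipping bias is at most $t_\ell/8$. By Bernstein's inequality and (7), round $\ell$ is inaccurate with conditional probability at most
$$2dv\exp\Bigl\{-\frac{c\,\varepsilon n\,t_\ell^2}{(\ell+1)^2\,v(1+\sqrt r\,t_\ell)}\Bigr\}\le8dAM^24^\ell\exp\Bigl\{-\frac nH\cdot\frac{c'\varepsilon\,(2^\ell M)^{\gamma/2}}{A^3(\ell+1)^2}\Bigr\},$$
where $c$ and $c'$ depend only on $\kappa$. Choose $M_0\ge A$ so that the last fraction is at least $1+2\ell$ for all $\ell\ge0$ and $M\ge M_0$. Since $n\ge H$ and $e^2>4$, these probabilities sum to at most $Ce^{-n/H}$.

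Assume from now on that all rounds are accurate. The open pairs are then $\tau$-ties, so they are disjoint and $q\le AM^2$. Each has $|m|\ge1/(Ar)$. Step 3 selects the tied objective, because every other estimated difference exceeds $\tau/2$. By Lemma 6, an MC event now requires a wrong verdict.

*Variance estimation.* The squared clipped outputs are at most $r$ and have variance at most $\kappa$. Apply Bernstein's inequality to the first and second sample moments. For large $r$, all $2q$ estimates satisfy $|\hat\sigma/\sigma-1|\le\varepsilon$, except with probability at most $Ce^{-cn/r}\le Ce^{-n/H}$. Condition on such estimates.

*Resolution.* Generate $B$ independent batches for every open pair in advance, and let $\beta_e:=\mathbb E[Y_{eb}]$. The clipping bias is $o(1/r)$. So, for large $r$, $\beta_e$ has the sign of $m(i,j)$ and
$$|\beta_e|\ge\frac{(1-\varepsilon)|m(i,j)|}{\sigma_k(i)+\sigma_k(j)},\qquad\text{whence}\qquad\sum_e\beta_e^{-2}\le\frac H{2(1-\varepsilon)^2}.$$
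By Lemma 7, a wrong verdict implies
$$\sum_{e,b}\min\{(Y_{eb}-\beta_e)^2,\ r^{-3/2}\}\ge2B(1-\varepsilon)^4/H.\tag{8}$$
The cap is harmless because $2B/H\le r^{-3/2}$ for large $r$.

Each $Y_{eb}-\beta_e$ has variance at most $(1+o(1))/((1-\varepsilon)^2N)$. It is a sum of independent centered terms bounded by $C\sqrt r/N$. Thus, for large $r$,
$$\mathbb P\{|Y_{eb}-\beta_e|\ge x\}\le2\exp\{-(1-\varepsilon)^3Nx^2/2\}\qquad\text{for }0\le x\le r^{-3/4}.$$
Let $U_{eb}$ be $(1-\varepsilon)^3N/2$ times the summand in (8). Then $\mathbb P\{U_{eb}\ge u\}\le2e^{-u}$ for all $u\ge0$, so $\mathbb E[e^{(1-\varepsilon)U_{eb}}]\le2/\varepsilon$. By independence and Markov's inequality, (8) has probability at most
$$(2/\varepsilon)^{qB}\exp\{-(1-\varepsilon)^8(1-2\varepsilon)\,n/H\}\le Ce^{-(1-10\varepsilon)n/H}.$$
Adding the three bounds completes the proof. □

Letting $\varepsilon\to0$ sufficiently slowly as $r\to\infty$, with $M=M_0$ at each $\varepsilon$, gives $z\ge(1-o(1))z^*$ with probability tending to one. By (7), the rate $z^*$ is of order at most $r^{-2}$ on these problems. All deviations that matter are therefore small, which is why the normal rate is attainable without normal output.

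## 7 Limits on Every Procedure

In this section the noise is standard normal: $\boldsymbol G(s)$ is normal with identity covariance. A procedure is *consistent* if $\mathbb P\{\mathrm{MC}\}\to0$ as $n\to\infty$ on every such problem. Define the *attainable fraction*
$$\rho(f):=\sup\bigl\{\rho\ge0:\ \text{some sequence of consistent procedures has }\mathbb Q\{z\ge\rho z^*\}\to1\text{ as }r\to\infty\bigr\}.$$
The procedures may depend on $f$.

Algorithm 1 is consistent. With standard normal noise, the clipped means are ordered like the true means on each objective, and all estimates converge to their clipped values as $n\to\infty$. Also, almost surely, every open pair receives one of the first $q$ batches in Step 4. Hence all decisions are correct with probability tending to one.

We use Lemma 1 of Kaufmann et al. [2016]. It states that the sum of the systems' Kullback–Leibler divergences between two problems, weighted by the expected sample sizes under the first, is at least the binary divergence between the two probabilities of any observable event.

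Let $\mathbf g'$ and $\mathbf g$ have different Pareto sets, and let $\boldsymbol\alpha'$ be a limit point of a consistent procedure's expected sampling proportions under $\mathbf g'$. For the event $\{\hat{\mathcal P}=\mathcal P(\mathbf g')\}$, the binary divergence is at least $(1-o(1))\log(1/\mathbb P_{\mathbf g}\{\mathrm{MC}\})-\log2$. Therefore
$$z(\mathbf g)\le\tfrac12\sum_s\alpha_s'\,\|\mathbf g'(s)-\mathbf g(s)\|_2^2.\tag{9}$$

### 7.1 Conflicting Objectives

**Theorem 2.** *Under Assumptions 2–4, $\rho(f)=1$.*

*Proof.* Standard normal noise satisfies Assumption 1 with $\kappa=10$, so Theorem 1 gives $\rho(f)\ge1$. For the reverse inequality, fix $\varepsilon\in(0,1)$. We show that, with non-vanishing probability, one pair accounts for nearly all of the difficulty.

Let $z^*_{-j}$ be the optimal rate with system $j$ removed, and put $c_2:=c_1/(2+2c_1)$. By Lemmas 2 and 3(c), choose $\Lambda\ge1$ such that $\mathbb Q\{z^*_{-j}<1/(\Lambda r^2)\}\le c_2/(d\bar f)$ for large $r$. Let $\xi:=\sqrt{\varepsilon/\Lambda}$.

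By Lemma 4, some $j$ has $0<\Delta_j\le\xi/r$ with probability at least $2c_2\xi-o(1)$. Given the other systems, a particular $j$ has this property with probability at most $d\bar f\xi/r$. This follows from the comparison of translates in (3), applied to the indicator of $\{\Delta(\mathbf x)\le0\}$. By a union bound and Lemma 5, with probability at least $c_2\xi-o(1)$ the problem is $(1/r)$-separated and some $j$ satisfies
$$0<\Delta_j\le\xi/r,\qquad z^*_{-j}\ge1/(\Lambda r^2).$$

On this event $j$ has exactly one dominator $i$. Give $i$ and $j$ a share $(1-\varepsilon)/2$ each, and allocate the remaining share $\varepsilon$ optimally for the problem without $j$. An MC event requires either an error in that smaller problem or a failure of $i$ to dominate $j$. Hence
$$z^*\ge\min\{\varepsilon z^*_{-j},\ (1-\varepsilon)\Delta_j^2/8\}=(1-\varepsilon)\Delta_j^2/8.$$
On the other hand, moving $i$ and $j$ toward each other on the tied objective, each by slightly more than $\Delta_j/2$, makes $j$ Pareto. By (9), every consistent procedure has $z\le\Delta_j^2/8\le z^*/(1-\varepsilon)$. Thus $\rho(f)\le1/(1-\varepsilon)$ for every $\varepsilon$. □

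### 7.2 An Objective Minimized on a Flat Face

**Theorem 3.** *Let $d\ge1$, let Assumption 2 hold, and let $a:=\min_{\mathbf x\in\mathcal K}x_1$. Suppose $f\ge c_0>0$ on a box $[a,a+h]\times\mathcal Q$ of positive volume, where $\mathcal Q$ is omitted if $d=1$. Then $\rho(f)=0$.*

*Proof.* Fix $\rho>0$ and a sequence of consistent procedures. Choose $J$ with $\sum_{j=2}^J1/j>48/\rho$. Choose cubes $\mathcal Q_1,\dots,\mathcal Q_J\subseteq\mathcal Q$ such that $\mathcal Q_{j+1}$ lies below $\mathcal Q_j$ by a fixed positive amount in every coordinate. Let $u:=\xi/r$, where $\xi>0$ is chosen below.

Call systems $1,\dots,J$ the *cluster*, and consider the event
$$\mathbf g(j)\in\bigl[a+(4^J+4^j)u,\ a+(4^J+4^j+1)u\bigr]\times\mathcal Q_j\qquad\text{for }j=1,\dots,J.\tag{10}$$
For $2\le j\le J$, let $\mathbf g^j$ be the problem obtained by lowering $g_1(j)$ by $2\cdot4^ju$. For large $r$, the cluster lies in the given box both before and after this move.

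*The other systems.* Let $\Gamma'$ be the value of $\Gamma$ for the problem without the cluster. We impose two further conditions:

(i) every $s>J$ has $g_1(s)>a+3\cdot4^Ju$;

(ii) for each $j$, $\ \Gamma'+2\sum_{s>J}\sum_{i\le J}\sum_k|g^j_k(s)-g^j_k(i)|^{-2}\le16^{-J}u^{-2}$.

Condition on the cluster. Then (i) fails with probability at most $3\bar f4^J\xi$. Each summand in (ii) exceeds $x$ with probability at most $2\bar fx^{-1/2}$. Truncating at a large multiple of $r^2$ and applying Markov's inequality shows that their sum, divided by $r^2$, is bounded in probability, uniformly in the cluster's position. The same holds for $\Gamma'/r^2$ by Lemma 3(c).

Since $u^{-2}=r^2/\xi^2$, we can fix $\xi$ so that (i) and (ii) hold with conditional probability at least $1/2$. The event $\mathcal B$ defined by (10), (i), and (ii) then has probability at least $cr^{-J}$.

*The optimal rate of $\mathbf g^j$.* Fix $\mathbf g\in\mathcal B$, and consider a pair $(i,i')$ within the cluster of $\mathbf g^j$. If $i'<j$, then $\Delta_{i'}\ge m(j,i')\ge4^ju$. If $i'\ge j$, the two systems differ by at least $4^ju$ on every objective. In both cases the level is at least $4^ju$. If the pair contains a system $s>j$, its level is at least $4^{s-1}u$.

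Pairs within the cluster therefore contribute at most $(j+2)16^{-j}u^{-2}$ to $\Gamma$. Adding the cluster cannot lower the level of a pair outside it, so (ii) bounds the contribution of all other pairs. Hence $\Gamma\le3j\,16^{-j}u^{-2}$, and Lemma 2 gives
$$z^*(\mathbf g^j)\ge16^ju^2/(24j).$$

*The rate of the procedure.* By (i), system 1 is best on objective 1 in $\mathbf g$, so it is Pareto. In $\mathbf g^j$ it is dominated by $j$. Let $\boldsymbol\alpha$ be a limit point of the expected sampling proportions under $\mathbf g$. By (9), $z(\mathbf g^j)\le2\alpha_j16^ju^2$, and so
$$z(\mathbf g^j)/z^*(\mathbf g^j)\le48\,j\alpha_j.$$
Since $\sum_j\alpha_j\le1$, our choice of $J$ makes the right side less than $\rho$ for some $j$.

*Counting.* Some fixed $j$ has this property on a subset of $\mathcal B$ of probability at least $cr^{-J}/J$. The map $\mathbf g\mapsto\mathbf g^j$ is a translation, and on $\mathcal B$ it multiplies the joint density by at least $c_0/\bar f$. So, with probability at least $c'r^{-J}$, we have $z<\rho z^*$ and systems $1,\dots,J$ are the $J$ best on objective 1.

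The same argument applies to each of the $\binom rJ$ choices of cluster labels, and the resulting events are disjoint. Therefore $\liminf_r\mathbb Q\{z<\rho z^*\}>0$. □

### 7.3 The Zero–One Law

**Theorem 4.** *Let $\mathcal K\subseteq[0,1]^d$ be a convex body whose front has positive area, and let $f$ be supported on $\mathcal K$ and bounded above and away from zero there. If some objective is minimized over $\mathcal K$ on a face of dimension $d-1$, then $\rho(f)=0$. Otherwise, $\rho(f)=1$.*

*Proof.* In the first case, $\mathcal K$ contains a box whose base lies in that face, so Theorem 3 applies after relabeling the objectives. This case always occurs when $d=1$. In the second case, we verify the assumptions of Theorem 2.

Suppose $\mathcal W\cap\{x_k=a\}$ has positive area. We have $\mathcal W\subseteq\partial\mathcal K$, and a hyperplane through the interior of $\mathcal K$ meets $\partial\mathcal K$ in a set of area zero. So $x_k$ is minimized or maximized on a facet in this hyperplane. Relative interior points of a maximizing facet are not in $\mathcal W$, because $\mathbf x-u\in\mathcal K$ for small $u>0$. The facet must therefore be a minimizing one, which is excluded. Thus Assumption 4 holds.

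Almost every boundary point of a convex body has a unique supporting hyperplane. At such a point $\mathbf w\in\mathcal W$, separating $\mathcal K$ from $\{\mathbf y<\mathbf w\}$ shows that the inner normal is nonnegative. Hence $\mathbf w+u\in\mathcal K$ for small $u>0$. For some $h_0>0$, the compact set $\mathcal W_0:=\{\mathbf w\in\mathcal W:\mathbf w+h_0\in\mathcal K\}$ therefore has positive area.

No two points of $\mathcal W$ are strictly ordered, so $\mathcal W$ is a Lipschitz graph over a subset of the hyperplane orthogonal to the diagonal. The projection of $\mathcal W_0$ thus has positive area. It follows that $\mathcal T\subseteq\mathcal K$ has positive volume, which is Assumption 3. □

The front has positive area whenever $\partial\mathcal K$ is continuously differentiable. In that case, all boundary points near a minimizer of $\sum_kx_k$ have positive inner normals and belong to $\mathcal W$.

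## 8 Concluding Remarks

The optimal MORS rate is defined through an allocation that requires the unknown means. Under Assumptions 1–4, it is nevertheless asymptotically attainable on large problems, without knowledge of the means, the covariances, or the form of the output distributions. For the convex bodies of Theorem 4, attainability depends only on whether an objective is minimized on a facet. This always happens with one objective, so the single-objective impossibility results are a poor guide to problems whose objectives conflict.

The results have three main limitations. First, the constants $C$, $M_0$, and $r_0$ are large, and we make no claim about performance at moderate sizes. Second, the converses exhibit sets of problems whose probability is non-vanishing but may be small. Third, Assumption 3 excludes densities that vanish along the whole front. In that case the many clearly dominated systems can determine the rate, as they do in the SCORE regime, and our theorems do not apply.
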